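# Strongly regular convex polynomial followers: exact conic reformulation of polynomial size and partial calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs whose follower solves a monotone variational inequality over a polyhedron with a constant constraint matrix. The data are rational polynomials of fixed degree, and the solution is assumed to be bounded and uniformly strongly regular on a bounded set of leader decisions. This includes strongly convex polynomial programs with such linear constraints, or with convex constraints under a uniform linear independence condition. We show that such a follower can be replaced exactly by a second-order cone program in which the leader moves only the right-hand side. The new follower satisfies the Slater condition and has a uniformly sharp minimum. It is constructed in time polynomial in the length of the data and in the logarithm of the regularity constant. Its optimal value reformulation has a convex value function, is partially calm for every locally Lipschitz leader objective, and has the same local and global solutions as the original problem. We apply this to demand adjustment in road networks with strongly monotone polynomial link costs.

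**Keywords:** Bilevel programming, optimal value function, partial calmness, second-order cone programming, demand adjustment problem.

## 1 Introduction

The optimal value reformulation of a bilevel program replaces the follower's optimality by the inequality $f(x,y)\le\varphi(x)$, where $f$ is the follower's objective and $\varphi$ its optimal value. This approach works best under two hypotheses. One is convexity of the follower's problem jointly in $(x,y)$, which makes $\varphi$ convex and also underlies difference-of-convex algorithms [17]. The other is the partial calmness of Ye and Zhu [18], which makes $f-\varphi$ an exact penalty.

Dempe and Zemkoho [2] derived KKT type conditions in this setting and looked for followers that are partially calm automatically. Their Theorem 4.2 asserts this for followers that are linear in $y$. Mehlitz, Minchenko and Zemkoho [11] gave counterexamples, and confirmed the assertion when the leader moves only the right-hand side. For nonlinear convex followers the property is very restrictive [7]. In the demand adjustment problem (DAP), it is obtained in [2] only for networks without congestion, and it can fail on two congested links (Example 2).

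Both hypotheses concern the way the follower is written down, whereas the leader sees only the follower's response. We therefore ask whether the follower can be rewritten, with the same response and at polynomial cost, so that both hold. Theorem 3.1 shows that it can, for monotone polynomial followers that are uniformly strongly regular. Their responses are nonlinear algebraic maps, with up to exponentially many smooth pieces. Nevertheless, one second-order cone program of polynomial size reproduces such a response without error at every admissible real $x$, and its optimality gap bounds the distance to that response. The leader receives no new decisions or constraints.

The existence of some jointly convex replacement is not the difficulty. Baes, Diehl and Necoara [1] realize every continuous map by a parametric convex program. Moreover, a continuous selection of finitely many smooth maps is a difference of convex maps [16], and minimizing over the two epigraphs gives a sharp minimum. Hempel, Goulart and Lygeros [6] obtain parametric linear programs for piecewise affine maps in this way. Applied to a nonlinear follower, this argument runs through all active sets and leaves the pieces as implicit functions.

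The exact results of polynomial size closest to ours are piecewise linear. The preprint [19] gives $(\max,+,-)$ circuits for support functions of efficiently optimizable polytopes, such as matching polytopes. Hertrich and Loho [8] turn circuits of this kind into differences of linear programs. Our Proposition 3.4 is a tool in the same spirit. The main new step is the passage to nonlinear responses, which no finite number of Newton steps computes exactly. We solve an affine model exactly and feed its Taylor remainder back into the model. The feedback can be made so weak that the closed loop is still a convex program with a sharp minimum.

The result is a representation theorem. The polynomial bound has a high degree, and the cost coefficients of the new follower can be exponentially large, although they have polynomially many digits. We make no claim of numerical efficiency.

Section 2 introduces the circuits we use and converts them into cone programs. Section 3 states and proves the reformulation theorem. Section 4 derives partial calmness and optimality conditions, and Section 5 treats the DAP.

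## 2 Background material

Norms are Euclidean unless indexed. We write $\mathrm{pr}_T$ for the orthogonal projection onto a subspace $T$, and $N_P$ for the normal cone to a convex set $P$.

The input length of our constructions is denoted by $\ell$; it bounds all dimensions. A number is *moderate* if its absolute value is at most $2^{\mathrm{poly}(\ell)}$, for a polynomial that can be written down in advance. The letter $C$ denotes moderate positive integers, which may change from line to line and never depend on $x$. To *construct* an object means to compute it in time polynomial in $\ell$.

Rational convex quadratic programs can be solved exactly in polynomial time [9]. A polynomial-time algorithm on inputs of a given length can be converted into a Boolean circuit in polynomial time. We also need two facts about integer vectors.

First, let $T\subseteq\mathbb R^k$ be spanned by integer vectors $h_l$ of norm at most $R_0$. Then

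$$\|\mathrm{pr}_T\xi\|\le\Gamma\max_l|h_l^\top\xi|,\qquad \Gamma=(kR_0)^k. \tag{1}$$

Indeed, a basis chosen among the $h_l$ has Gram determinant at least $1$ and singular values at most $\sqrt kR_0$.

Second, suppose we are given a rational subspace $T\subseteq\mathbb R^k$, a norm $|\cdot|$ defined by a rational positive definite form, and a rational $\rho>0$. Then we can compute in polynomial time a subspace $Y$ with

$$\operatorname{span}\{h\in T\cap\mathbb Z^k:|h|\le\rho\}\subseteq Y\subseteq\operatorname{span}\{h\in T\cap\mathbb Z^k:|h|\le2^k\rho\}. \tag{2}$$

To do so, compute a reduced basis $b_1,b_2,\dots$ of $T\cap\mathbb Z^k$ [5, 10]. Its Gram–Schmidt vectors satisfy $|b_j|^2\le2^{l-1}|b_l^*|^2$ for $j\le l$. Take $Y=\operatorname{span}\{b_1,\dots,b_l\}$, where $l$ is the last index with $|b_l^*|\le\rho$, or $l=0$ if there is none. A lattice vector outside $Y$ is at least as long as some $b_j^*$ with $j>l$, which gives (2).

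A *circuit* is a list of real-valued nodes. Each node is an input or a *gate*, that is, one of the following functions of earlier nodes:

- a maximum of finitely many rational affine functions;
- a Euclidean norm;
- $\operatorname{sq}(a,s)=a^2/\max\{s,|a|\}$, with $0/0=0$.

We always pass the second argument of $\operatorname{sq}$ through the gate $\max\{s,a,-a\}$, which does not change the value. The size of a circuit is its encoding length.

Every gate is globally Lipschitz. We let $\Theta_{ij}$ be the following Lipschitz constant of gate $i$ in its argument $j$: the largest absolute coefficient of that argument, $1$, or $2$, according to the type. The *weight* of a directed path is the product of the numbers $2\Theta_{ij}$ along it. In a circuit of polynomial size, the total weight of all paths is moderate.

**Definition 2.1.** Consider the problem

$$\text{minimize } c^\top w\quad\text{subject to}\quad Aw+Bx+b\in\mathcal K, \tag{3}$$

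where the data are rational and $\mathcal K$ is a product of half-lines and second-order cones. Let $\varphi(x)$ be its optimal value. We call (3) a *sharp conic follower* if, for every $x\in\mathbb R^n$, it is strictly feasible and has a unique solution $w(x)$, the map $w(\cdot)$ is Lipschitz, and

$$\|w-w(x)\|_1\le c^\top w-\varphi(x)\quad\text{for all feasible }w. \tag{4}$$

The function $\varphi$ is then finite and convex, and (4) is the uniformly weak sharp minimum condition of [18].

**Lemma 2.2.** *Let a circuit have inputs $(x,e)$ and outputs $\Xi(x,e)$ and $U(x,e)$, where $\Xi$ has the dimension of $e$. Suppose that the paths from $e$ to $\Xi$ have total weight at most $1/4$. Then $e=\Xi(x,e)$ has exactly one solution $e(x)$. In time polynomial in the size of the circuit, one can compute a sharp conic follower whose solution contains $U(x,e(x))$ as a subvector.*

*Proof.* Turn each input $e_j$ into a gate that copies $\Xi_j$, and let $w$ collect all nodes other than $x$. The gate equations become $w=\gamma(x,w)$, and componentwise

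$$|\gamma(x,w)-\gamma(x,w')|\le\Theta|w-w'|.$$

Each new edge has weight $2$. Hence the walks that use new edges exactly $j$ times have total weight $O(2^{-j})$, and $\sum_j(2\Theta)^j$ converges. Define

$$c^\top=\mathbf 1^\top(I-2\Theta)^{-1}.$$

Then $c\ge\mathbf 1$ and $c^\top\Theta\le c^\top/2$. So $\gamma(x,\cdot)$ is a contraction for the norm $c^\top|w|$. Its unique fixed point $w(x)$ is Lipschitz in $x$. Fixed points correspond bijectively to solutions of $e=\Xi(x,e)$.

The follower minimizes $c^\top w$ subject to $w\ge\gamma(x,w)$. For the first two types of gate these constraints are linear or conic. For a gate $w_i=\operatorname{sq}(a,s)$, the other constraints imply $s\ge|a|$, so its constraint can be written as $\|(2a,w_i-s)\|\le w_i+s$. The fixed point of the contraction $\gamma(x,\cdot)+\mathbf 1$ is strictly feasible.

Finally, let $w$ be feasible and put $d=w-w(x)$. Then $d\ge-\Theta|d|$, and so $|d|\le d+2\Theta|d|$. Therefore

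$$c^\top d\ge c^\top(I-2\Theta)|d|=\|d\|_1 .$$

Thus $w(x)$ is the unique solution, and (4) holds. □

We close the section with two devices for building circuits.

*Computing at a scale.* Let $s>0$ be the value of a node. A number $a$ is *held at scale $s$* if some node has the value $sa$. Whenever $\sigma>0$ and $|\alpha|,|\beta|\le C\sigma$, we have

$$\frac{\alpha\beta}{\sigma}=\frac C2\big[\operatorname{sq}(\alpha+\beta,2C\sigma)-\operatorname{sq}(\alpha-\beta,2C\sigma)\big].$$

This gives products $(sa)(sb)/s$, quotients $(sa)s/(sb)$, and the passage $(sa)s'/s$ to a smaller scale $s'$. Affine operations, maxima, minima and norms are immediate, with constants represented as multiples of $s$.

Hence any straight-line computation with these operations can be carried out exactly at scale $s$, provided its numbers are moderate and its divisors are at least $1/C$. No lower bound on $s$ is needed. In particular, a linear system $Jz=v$ with $\|J\|$, $\|J^{-1}\|$ and $\|v\|$ moderate can be solved by elimination on $J^\top J$, whose pivots are at least $\|J^{-1}\|^{-2}$. If $s$ and all other inputs of such a computation vanish, so do all its nodes.

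*Selection.* Suppose that points $u^l\in\mathbb R^N$ and bounds $\rho_l\ge\|u^l-u^*\|$ are available. The point with coordinates $u_i'=\max_l(u_i^l-\rho_l)$ satisfies

$$\|u'-u^*\|_\infty\le2\min_l\rho_l. \tag{5}$$

Thus one good candidate is enough, however bad the others are.

## 3 Conic versus KKT reformulation

We start from the follower's optimality conditions, written as a generalized equation as in the primal KKT model of [2]. We first state the result and identify followers to which it applies. The proof occupies the remaining subsections.

### 3.1 The reformulation

Consider

$$0\in\Phi(x,u)+N_{P(x)}(u),\qquad P(x)=\{u\in\mathbb R^N: A_0u+A_1q\le\nu(x)\text{ for some }q\}. \tag{6}$$

Here $A_0,A_1$ are rational matrices, and $\Phi,\nu$ are polynomial maps with rational coefficients. Throughout the paper, degrees are bounded by a fixed constant. For an integer $\kappa\ge1$, we use the following assumptions at a point $x\in\mathbb R^n$.

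**(A1)** The map $\Phi(x,\cdot)$ is monotone on $P(x)$.

**(A2)** Equation (6) has a solution $u(x)$, and $\|x\|,\|u(x)\|\le\kappa$.

**(A3)** If $\delta_i\in\Phi(x,u_i)+N_{P(x)}(u_i)$ and $\|\delta_i\|\le1/\kappa$ for $i=1,2$, then $\|u_1-u_2\|\le\kappa\|\delta_1-\delta_2\|$.

For monotone problems, (A3) is a quantitative form of Robinson's strong regularity [13]. It implies that $u(x)$ is unique.

**Theorem 3.1.** *From $\Phi,\nu,A_0,A_1$ and the binary expansion of $\kappa$, one can construct in polynomial time a sharp conic follower with the following property. A fixed subvector of $w(x)$ equals $u(x)$ at every real $x$ at which (A1)–(A3) hold.*

If $\Phi(x,\cdot)$ is strongly monotone on $P(x)$ with modulus $1/\kappa$, then (A1) and (A3) hold. This covers strongly convex minimization over $P(x)$, however degenerate the constraints are. Nonlinear constraints enter through the KKT system.

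**Proposition 3.2.** *Let the follower minimize $f(x,y)$ subject to $g(x,y)\le0$, with rational polynomial data, and let $\sigma\in(0,1]$ be rational. At a given $x$, suppose that:*

1. *$f(x,\cdot)$ is strongly convex with modulus $\sigma$, and each $g_i(x,\cdot)$ is convex;*
2. *the solution $y^*$ exists, and $\|x\|,\|y^*\|\le1/\sigma$;*
3. *$\|\sum_{i\in I}\lambda_i\nabla_yg_i(x,y^*)\|\ge\sigma\|\lambda\|$ for all $\lambda\in\mathbb R^I$, where $I=\{i:g_i(x,y^*)\ge-\sigma\}$.*

*Then (A1)–(A3) hold for $u=(y,\lambda)$, $\Phi=(\nabla_yf+\nabla_yg^\top\lambda,\,-g)$ and $P=\{(y,\lambda):\lambda\ge0\}$, with a moderate $\kappa$ that depends only on $f,g,\sigma$.*

*Proof.* We omit $x$. Convexity gives, for $u_1,u_2\in P$,

$$\langle\Phi(u_1)-\Phi(u_2),u_1-u_2\rangle\ge\sigma\|y_1-y_2\|^2. \tag{7}$$

This proves (A1). By the third hypothesis a multiplier exists and is moderate, which proves (A2).

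Choose a moderate direction $d$ with $\nabla g_i(y^*)^\top d=-1$ for $i\in I$. A short step along $d$ gives a moderate point $\tilde y$ with $g(\tilde y)\le-\mathbf 1/C$. Now let $\delta\in\Phi(u)+N_P(u)$ with $\|\delta\|\le1/(2C)$. Applying (7) to $u$ and $(\tilde y,0)$ yields

$$\sigma\|y-\tilde y\|^2+\|\lambda\|_1/(2C)\le(1+\|\nabla f(\tilde y)\|)\,\|y-\tilde y\|.$$

So $u$ is moderate. Applying (7) to $u$ and the KKT point then gives $\|y-y^*\|^2\le C\|\delta\|$.

Consequently, if $\|\delta\|\le1/\kappa$ for a large moderate $\kappa$, then $\lambda$ is supported in $I$, and the third hypothesis holds at $y$ for the same set $I$ with $\sigma/2$. For two such points, subtracting the stationarity equations gives

$$\|\lambda_1-\lambda_2\|\le C(\|y_1-y_2\|+\|\delta_1-\delta_2\|).$$

By (7) we also have $\sigma\|y_1-y_2\|^2\le\|\delta_1-\delta_2\|\,\|u_1-u_2\|$. These two estimates imply (A3). □

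The independence hypothesis cannot be weakened to the Slater condition, as an example of Robinson's type [14] shows.

**Example 1.** Let the follower minimize $y_1^2+(y_2-1)^2$ subject to $y_2\le0$ and $y_2+x_1y_1+x_2\le0$. For $x_1>0$ and $0\le x_2\le x_1^2$, the solution is $(-x_2/x_1,0)$. It is not Lipschitz near $x=0$. Hence no sharp conic follower of any size reproduces it there.

### 3.2 Projections onto moving polyhedra

For $\xi=(\nu,p)\in\mathbb R^k$, let $\Pi(\xi)$ be the projection of $p$ onto $\{u:A_0u+A_1q\le\nu\text{ for some }q\}$. To make $\Pi$ defined everywhere, we first project $\nu$ onto the polyhedral cone of right-hand sides for which this set is nonempty. The map $\Pi$ is continuous by Hoffman's error bound. It can be evaluated at rational points in polynomial time [9].

For a fixed complementarity pattern, the KKT conditions of these two projections form a linear system whose right-hand side is linear in $\xi$. Cramer's rule, applied to a minimal face of its solution set, gives $\Pi(\xi)=E\xi$ for some $E\in\mathcal E$. Here $\mathcal E$ is the finite set of all rational matrices whose common denominator and numerators are bounded by a suitable moderate number. We call $E\in\mathcal E$ *active* at $\xi$ if $\Pi(\xi)=E\xi$.

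Fix a moderate integer $R\ge2$ such that each row of each difference $E-E'$ has the form $h/j$, with an integer $1\le j\le R$ and

$$h\in H:=\{h\in\mathbb Z^k:\|h\|\le R\}.$$

**Lemma 3.3.** *Let $O$ be convex and let $T$ be a subspace. Suppose that $h^\top\xi\ne0$ for all $h\in H\setminus T$ and $\xi\in O$. If $E$ and $E'$ are active at points of $O$, then the rows of $E-E'$ lie in $T$.*

*Proof.* Call two matrices equivalent if the rows of their difference lie in $T$. By hypothesis, matrices active at the same point of $O$ are equivalent. To each class, associate the set of points of $O$ at which one of its members is active. These finitely many sets are relatively closed and disjoint, and they cover the connected set $O$. So only one is nonempty. □

**Proposition 3.4.** *One can construct a circuit that computes $\Pi$ on all of $\mathbb R^k$.*

The proof processes $\xi$ from coarse to fine scales by lattice reduction, an idea of Frank and Tardos [4]. Reading digits on shifted grids and taking a median is also a known device; see [3].

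*Proof.* Put $J=2k^2+2$ and $R_i=2^{(k+2)(J-i)}R$ for $0\le i\le J$. Take $\Gamma$ from (1), and set $\eta=1/(2\Gamma R_0)$ and $\varepsilon_0=\eta^{2k+2}/R_0$. For the given $\xi$ and $t\ge0$, define

$$T(i,t)=\operatorname{span}\{h\in\mathbb Z^k:\|h\|\le R_i,\ |h^\top\xi|\le t\}.$$

A *state* is a tuple $(i,T,v,E)$ such that:

- $T=T(i,t)$ for some $t$;
- $v\in\mathbb Z^k\cap T^\perp$, and $(h^\top v)(h^\top\xi)>0$ for all $h\in H\setminus T$;
- $E$ is active at $v$.

The initial state is $(0,\mathbb R^k,0,0)$. For any state, write $r=\mathrm{pr}_T\xi$ and $s=\|r\|$.

*Step 1: the next state.* Suppose that $s>0$ and $i\le J-2k-2$. Given a rational $z$ with $\|z-r/s\|\le\varepsilon_0$, we compute in polynomial time a state with $T'\subsetneq T$ and $i'\le i+2k$. Replacing $z$ by $\mathrm{pr}_Tz$, we may assume $z\in T$.

Let $S_l=T(i+l,s\eta^l)$ for $1\le l\le2k+2$. These subspaces decrease with $l$. By (1) we have $s\le\Gamma t$, so $S_1\subseteq T$. The inclusion is strict, since otherwise (1) would give $s\le\Gamma s\eta<s$.

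For $1\le l\le2k+1$, apply (2) with $\rho=3$ and

$$|h|^2=\|h\|^2/R_{i+l+1}^2+(h^\top z)^2/\eta^{2l+2},$$

and call the result $Y_l$. For $h\in T$ with $\|h\|\le R_0$ we have $|h^\top z-h^\top\xi/s|\le\eta^{2k+2}$. So the generators of $S_{l+1}$ satisfy $|h|\le3$. Conversely, $|h|\le3\cdot2^k$ implies $\|h\|\le R_{i+l}$ and $|h^\top\xi|/s\le2^{k+2}\eta^{l+1}\le\eta^l$. Therefore

$$S_{l+1}\subseteq Y_l\subseteq S_l.$$

The $k+1$ nested spaces $Y_1,Y_3,\dots,Y_{2k+1}$ have dimension less than $k$. Hence $Y_{l-1}=Y_{l+1}$ for some even $l\le2k$. Let $T'$ be this space and put $i'=i+l$. Then $T'=S_l=S_{l+1}$.

Let $z'=z-\mathrm{pr}_{T'}z$. By (1),

$$\|z'-r/s\|\le\varepsilon_0+\Gamma\eta^{l+1}\le\eta^l/R_0 .$$

Every $h\in(H\cap T)\setminus T'$ has $|h^\top\xi|>s\eta^l$, so $h^\top z'$ has the sign of $h^\top\xi$. Clear the denominators of $z'$ and set

$$v'=(1+R\|z'\|_1)\,v+z'.$$

Then $v'\perp T'$, and $v'$ has the required signs on $H\setminus T'$.

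To find $E'$, put $Z=R+1$ and $v''=Z^kv'+(1,Z,\dots,Z^{k-1})$. For $0\ne h\in H$, the integer $h^\top v''$ is nonzero, and it has the sign of $h^\top v'$ whenever the latter is nonzero. Consider the open cone of points with the same signs as $v''$. It contains $Zv''$ and each point obtained from $Zv''$ by adding a coordinate unit vector, and its closure contains $v'$. By Lemma 3.3 with the zero subspace, $\Pi$ agrees on this cone with a single $E'\in\mathcal E$. We obtain $E'$ from $k+1$ evaluations of $\Pi$, and it is active at $v'$ by continuity.

We reach $r=0$ after at most $k$ steps, and the condition on $i$ holds at each of them. We encode $T$ by $\mathrm{pr}_T$. The length of $v$ grows by a fixed polynomial amount per step, so all states have polynomial length.

*Step 2: a formula for $\Pi$.* Let $E^*$ be active at $\xi$. For every state, Lemma 3.3 on the segment $[v,\xi]$ shows that the rows of $E-E^*$ lie in $T$. Hence $(E'-E)\xi=(E'-E)r$ at each step, and $E\xi=\Pi(\xi)$ once $r=0$. So $\Pi(\xi)$ is the sum of the vectors $(E'-E)r$ over all steps.

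*Step 3: the circuit.* Let $n_0=2k^2(J+1)+1$, and let $m_0$ be the least integer with $2^{m_0}\ge k/\varepsilon_0$. For each shift $\theta\in\{0,1/n_0,\dots,(n_0-1)/n_0\}$, we build a run of $k$ stages. A stage receives $r$ and the bits of the state, held at scale $s=\|r\|$, and computes at that scale.

For each coordinate $j$, it forms $a=2^{m_0}(r_j/s+1)+\theta$. For $l=m_0+1,\dots,0$, it then sets

$$b_l=\min\{1,\max\{0,n_0(a-2^l)\}\},\qquad a\leftarrow a-2^lb_l .$$

If the fractional part of the initial $a$ is at least $1/n_0$, the $b_l$ are exactly the binary digits of its integer part. They determine $z_j=2^{-m_0}\sum_l2^lb_l-1$, and the vector $z$ is accurate enough for Step 1.

The stage simulates a Boolean circuit for Step 1 with the operations $\min$, $\max$ and $b\mapsto1-b$. It obtains the bits of the next state, and those of the numerators and denominators of $\mathrm{pr}_{T'}$ and $E'-E$. Arithmetic at scale $s$ gives $(E'-E)r$ and $r'=\mathrm{pr}_{T'}r$. A bit $b$ is passed to the scale $s'=\|r'\|\le s$ as $\min\{sb,s'\}$. Once $s=0$, all later stages return zero.

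A run thus computes $\Pi(\xi)$ unless, at the first stage where it goes wrong, some fractional part is below $1/n_0$. At that stage $r=\mathrm{pr}_T\xi$ for a nonzero subspace $T=T(i,t)$. For fixed $i$ these subspaces form a chain, so there are at most $k(J+1)$ of them in all. Each subspace and coordinate excludes at most one shift. Hence more than half of the runs are correct. Their coordinatewise median, computed by a sorting network, equals $\Pi(\xi)$. □

### 3.3 Approximate solutions

We say that a map $G$ *locates* $u^*$ on a set, with constant $K\ge1$, if on that set

$$\langle G(u),u-u^*\rangle\ge\|u-u^*\|^2/K,\qquad\|G(u)\|\le K\|u-u^*\|. \tag{8}$$

In that case

$$\|u-u^*\|\le K\|G(u)\|\le K^2\|u-u^*\|. \tag{9}$$

It is enough to have (8) on a box containing $u^*$. Let $u^\circ$ be the projection of $u$ onto the box, which a circuit computes, and put

$$\tilde G(u)=G(u^\circ)+K^3(u-u^\circ). \tag{10}$$

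With $a=\|u^\circ-u^*\|$ and $b=\|u-u^\circ\|$, we get

$$\langle\tilde G(u),u-u^*\rangle\ge a^2/K-Kab+K^3b^2\ge(a+b)^2/(4K).$$

Since $a,b\le\|u-u^*\|\le a+b$, the map $\tilde G$ locates $u^*$ on $\mathbb R^N$ with constant $4K^3$.

From now on we assume $N\ge2$, adding a variable with the equation $u_{N+1}=0$ if necessary.

**Lemma 3.5.** *Let $G(\pi,u)$ be given by a circuit of polynomial size, and let $K$ and $1/\varepsilon\ge1$ be moderate. One can construct a circuit that maps $(\pi,\bar u)$ to a point $u'$ such that*

$$\|u'-u^*\|\le\varepsilon\|\bar u-u^*\|$$

*whenever $G(\pi,\cdot)$ locates $u^*$ on $\mathbb R^N$ with constant $K$.*

*Proof.* We produce a list of candidates that includes $\bar u$, and apply (5) with the bounds $K\|G(\cdot)\|$ from (9). This settles the case $\bar u=u^*$.

Otherwise, let $s=2K\|G(\bar u)\|$. The map $g(z)=G(\bar u+sz)/s$ locates $z^*=(u^*-\bar u)/s$, and $\|z^*\|\le1/2$. If $z$ is held at scale $s$, one copy of $G$ holds $g(z)$ at scale $s$.

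We run the central-cut ellipsoid method [5] at this scale. Put $z_0=0$, $V_0=I$ and $\beta=1+1/(2N^2-2)$, and set

$$a_j=\frac{V_j^\top g(z_j)}{\|V_j^\top g(z_j)\|},\qquad z_{j+1}=z_j-\frac{V_ja_j}{N+1},\qquad V_{j+1}=V_j\Big(\beta(I-a_ja_j^\top)+\frac N{N+1}a_ja_j^\top\Big).$$

The $j$-th ellipsoid is $\{z_j+V_jz:\|z\|\le1\}$. Since $\beta\ge N/\sqrt{N^2-1}$, the next ellipsoid contains its intersection with the half-space $\langle g(z_j),z-z_j\rangle\le0$. The ratio of volumes is $\beta^{N-1}N/(N+1)\le e^{-1/(2N+2)}$.

Let $\delta=\varepsilon/(4NK^4)$. As long as $\|z_j-z^*\|>\delta$, condition (8) shows that the half-space contains the ball of radius $\delta/K^2$ about $z^*$. Comparing volumes, some center is within $\delta$ of $z^*$ after at most $j_0=O(N^2\log(K^2/\delta))$ steps.

Before the first such center, all numbers are moderate and all divisors are at least $2^{-j_0}\delta/K$. So the circuit computes that center correctly. We take all the computed points $\bar u+sz_j$, $j\le j_0$, as candidates. Later ones may be arbitrary, but (9) holds for them too. By (5) and (9), the error is at most $2\sqrt NK^2\delta s\le\varepsilon\|\bar u-u^*\|$. □

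### 3.4 Exact solutions

*Proof of Theorem 3.1.* Fix $x$ satisfying (A1)–(A3). Write $u^*=u(x)$, $\nu=\nu(x)$, $P=P(x)$ and $\Pi(p)=\Pi(\nu,p)$, and omit $x$ from $\Phi$. None of the circuits below depends on this choice of $x$. Polynomials are evaluated at scale $1$.

Let the moderate integer $L\ge1$ bound the first two derivatives of $\Phi$ in $u$ for $\|x\|\le\kappa$ and $\|u\|\le10N\kappa$. All arguments of $\Phi$ below lie in this range. Put $\tau=1/(4L)$.

For an $L$-Lipschitz map $\mathcal A$ with $\mathcal A(u^*)=\Phi(u^*)$, define

$$\hat u=\Pi(u-\tau\mathcal A(u)),\qquad r(u)=u-\hat u,\qquad G(u)=r(u)-\tau\big(\mathcal A(u)-\mathcal A(\hat u)\big).$$

The map $G$ is the search direction of the modified projection method [15]. The properties of the projection give

$$G(u)/\tau\in\mathcal A(\hat u)+N_P(\hat u),\qquad\|G(u)-r(u)\|\le\tfrac14\|r(u)\|,\qquad\|\hat u-u^*\|\le\tfrac54\|u-u^*\|. \tag{11}$$

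In particular $\|G(u)\|\le3\|u-u^*\|$. Proposition 3.4 provides the circuit for $\Pi$.

*Step 1: a starting point.* Take $\mathcal A=\Phi$ and $u\in[-\kappa,\kappa]^N$. By (11) and (A1) we have $\langle G(u),\hat u-u^*\rangle\ge0$. Hence

$$\langle G(u),u-u^*\rangle\ge\tfrac34\|r(u)\|^2.$$

If $\|G(u)\|\le\tau/\kappa$, then (A3) gives $\|u-u^*\|\le(1+2\kappa/\tau)\|r(u)\|$. Otherwise $\|r(u)\|\ge\tau/(2\kappa)$, while $\|u-u^*\|\le2N\kappa$. So $G$ locates $u^*$ on the box with a moderate constant.

By (10) and Lemma 3.5, for any moderate $1/\varepsilon$ we can construct a circuit that maps $x$ to a point $u_0$ with $\|u_0-u^*\|\le\varepsilon$. We choose $\varepsilon$ only in Step 4.

*Step 2: an affine model.* Suppose that $\|u_0-u^*\|\le\rho/2$, where $\rho\le1$ will be fixed in this step. From now on, take

$$\mathcal A(u)=a+M(u-u_0),\qquad M=\nabla_u\Phi(u_0),\qquad a=\Phi(u^*)-M(u^*-u_0). \tag{12}$$

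The vector $a$ involves the unknown $u^*$. In Steps 2 and 3 we treat $(\nu,M,a,u_0)$ as inputs.

Let $Q=u_0+[-\rho,\rho]^N$. For $u\in Q$, both $u$ and $\hat u$ lie in the ball of radius $3N\rho$ about $u^*$. On this ball, $\Phi-\mathcal A$ has Lipschitz constant $4NL\rho$, and it vanishes at $u^*$. Moreover $G=(I-\tau M)r$, and

$$\delta(u):=G(u)/\tau+(\Phi-\mathcal A)(\hat u)\in\Phi(\hat u)+N_P(\hat u),\qquad\|\delta(u)\|\le C\rho.$$

Let $\rho$ be so small that $C\rho\le1/\kappa$ and $4NL\rho\kappa\le1/2$. Then (A3) gives $\|\hat u-\hat u'\|\le(3\kappa/\tau)\|r(u)-r(u')\|$ for $u,u'\in Q$. With $K_1=1+3\kappa/\tau$, it follows that

$$\|u-u'\|\le K_1\|r(u)-r(u')\|\qquad(u,u'\in Q). \tag{13}$$

By (A1) we have $\langle\delta(u),\hat u-u^*\rangle\ge0$. Together with (11) and (13), this yields

$$\langle G(u),u-u^*\rangle\ge\Big(\frac3{4K_1^2}-2N\rho\Big)\|u-u^*\|^2 .$$

We fix $\rho$, with $1/\rho$ moderate, so that also $2N\rho\le1/(4K_1^2)$. Then $G$ locates $u^*$ on $Q$. Its extension $\tilde G$ from (10) locates $u^*$ on $\mathbb R^N$ with a moderate constant $K$. Put $\rho_1=\rho/(8K^2)$.

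*Step 3: solving the model exactly.* Let $p^*=u^*-\tau\mathcal A(u^*)$ and $\xi^*=(\nu,p^*)$, so that $\Pi(p^*)=u^*$. We first construct a Newton step $\bar u\mapsto u^+$ with the following property. If $\|\bar u-u^*\|\le\rho_1$, then some $h\in H$ satisfies

$$\|u^+-u^*\|\le C_1|h^\top\xi^*|,\qquad|h^\top\xi^*|\le C_1\|\bar u-u^*\|, \tag{14}$$

where $C_1$ is moderate. The point $u^+$ is selected by (5), with the bounds $K\|\tilde G(\cdot)\|$, from a list of candidates that includes $\bar u$. If $\bar u=u^*$, then (14) holds with $h=0$.

Otherwise, put $s=K\|\tilde G(\bar u)\|$ and $\bar p=\bar u-\tau\mathcal A(\bar u)$. By (9) we have $\|\bar u-u^*\|\le s\le\rho/8$. Let $Z=R^{k+1}+1$ and $\vartheta=Z^{-(k+1)N-2}$. For $l=0,\dots,k$, define

$$p^l=\bar p+s\omega^l,\qquad\omega^l_j=Z^{-(lN+j)}\quad(j=1,\dots,N).$$

We claim that, for some $l$, the map $\Pi$ agrees with a single map $p\mapsto E(\nu,p)$, $E\in\mathcal E$, on the ball of radius $\vartheta s$ about $p^l$.

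Write $h=(h^\nu,h^p)$. If the claim fails, apply Lemma 3.3 with $T=\{h:h^p=0,\ \langle h^\nu,\nu\rangle=0\}$. For each $l$ it gives some $h_l\in H$ with $h_l^p\ne0$ and

$$|h_l^\top(\nu,\bar p)+s\langle h_l^p,\omega^l\rangle|\le R\vartheta s.$$

By Cramer's rule and Hadamard's inequality, these $k+1$ vectors satisfy a nontrivial integer relation $\sum_l\alpha_lh_l=0$ with $|\alpha_l|\le R^k$. Hence

$$\Big|\sum_l\alpha_l\langle h_l^p,\omega^l\rangle\Big|\le(k+1)R^{k+1}\vartheta<Z^{-(k+1)N}.$$

The sum combines distinct powers of $Z$ with integer coefficients that are smaller than $Z$ in absolute value and not all zero. It is therefore a nonzero integer multiple of $Z^{-(k+1)N}$. This contradiction proves the claim.

For each $l$, let $D^l$ be the matrix of coordinate difference quotients of $\Pi$ at $p^l$, with step $\vartheta s$. It is held at scale $s$ using $N+1$ copies of the circuit for $\Pi$. Set $\Pi^l(p)=\Pi(p^l)+D^l(p-p^l)$. At scale $s$, solve

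$$J^lz=\big(\Pi^l(\bar p)-\bar u\big)/s,\qquad J^l=I-D^l(I-\tau M),$$

and take $u^l=\bar u+sz$ as a candidate.

Consider the index $l$ given by the claim. Then $\Pi^l(p)=E(\nu,p)$ for all $p$, and $\|D^l\|\le1$. The matrix $J^l$ is the Jacobian of $r$ on the nonempty open set

$$\{u:\|u-\tau\mathcal A(u)-p^l\|<\vartheta s\}.$$

This set lies within $4s$ of $u^*$, and so in $Q$. By (13), $\|(J^l)^{-1}\|\le K_1$. The right-hand side of the system is bounded by an absolute constant. So the circuit computes $u^l$ correctly, and $u^l=\Pi^l(u^l-\tau\mathcal A(u^l))$.

If $E^*$ is active at $\xi^*$, we obtain

$$J^l(u^l-u^*)=\Pi^l(p^*)-\Pi(p^*)=(E-E^*)\xi^* .$$

The maps $\Pi^l$ and $\Pi$ are nonexpansive and agree at $p^l$. Hence this vector has norm at most $2\|p^l-p^*\|\le5s$. Its largest coordinate in absolute value is $|h^\top\xi^*|/j$, for some $h\in H$ and $1\le j\le R$. Now (5) and (9) give (14).

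A *round* consists of this Newton step followed by Lemma 3.5, applied to $\tilde G$ with the factor $1/(2C_1^2R\Gamma)$. By (14), a round does not increase the error. Suppose that $\|u_0-u^*\|\le\rho_1$, and perform $k+1$ rounds starting from $u_0$. If $h_0,\dots,h_k$ denote the vectors given by (14), then

$$|h_{j+1}^\top\xi^*|\le|h_j^\top\xi^*|/(2R\Gamma).$$

We finish with a counting argument of the kind used for discrete Newton methods [12]. Suppose that $h_k^\top\xi^*\ne0$. If some $h_j$ were in the span of $h_{j+1},\dots,h_k$, then (1) would give $|h_j^\top\xi^*|\le R\Gamma|h_{j+1}^\top\xi^*|$, which is false. So $h_0,\dots,h_k$ would be $k+1$ independent vectors in $\mathbb R^k$. Hence $h_k^\top\xi^*=0$, and the last round returns $u^*$.

We have constructed a circuit $S(\nu,M,a,u_0)$ that returns $u^*$ whenever (12) holds and $\|u_0-u^*\|\le\rho_1$. This circuit does not depend on the accuracy $\varepsilon$ of Step 1.

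*Step 4: closing the loop.* There is a polynomial map $\mathcal R$ with

$$\Phi(x,u_0+\varepsilon e)=\Phi(x,u_0)+\varepsilon\nabla_u\Phi(x,u_0)e+\varepsilon^2\mathcal R(x,u_0,e,\varepsilon).$$

Since the degree is fixed, $\mathcal R$ has polynomially many monomials. Construct a circuit for it, with $\varepsilon$ as an input, that is correct for $\|x\|\le\kappa$, $\|u_0\|\le\kappa+1$, $\|e\|\le1$ and $0\le\varepsilon\le1$. Let the moderate integer $W$ bound the product of the total path weights of this circuit and of $S$.

Now choose $\varepsilon=\min\{\rho_1,1/(16W)\}$. Compute $u_0$ from $x$ as in Step 1, then compute $\nu$ and $M$, and put

$$a=\Phi(x,u_0)+\varepsilon^2\mathcal R(x,u_0,e,\varepsilon),\qquad U=S(\nu,M,a,u_0),\qquad\Xi=(U-u_0)/\varepsilon .$$

This is a circuit of polynomial size with inputs $(x,e)$. Every path from $e$ to $\Xi$ passes through the circuit for $\mathcal R$, an edge with coefficient $\varepsilon^2$, the circuit $S$, and an edge with coefficient $1/\varepsilon$. The total weight of these paths is at most $4W\varepsilon\le1/4$. So Lemma 2.2 applies.

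Finally, let $e^*=(u^*-u_0)/\varepsilon$. Then $\|e^*\|\le1$, and at $e=e^*$ the vector $a$ is exactly the one in (12). Hence $U=u^*$ and $\Xi=e^*$. By uniqueness $e(x)=e^*$, so the solution of the conic follower contains $u(x)$. □

## 4 Partial calmness

We return to the leader. Let (A1)–(A3) hold with one $\kappa$ at all points of a set $X$. Let the response $\psi(x)$ be a fixed subvector of $u(x)$. The bilevel program is

$$\text{minimize }F(x,y)\quad\text{subject to}\quad x\in X,\ y=\psi(x). \tag{15}$$

Take the follower given by Theorem 3.1. Let $y_w$ denote the subvector of $w$ that corresponds to $\psi$, and put

$$\Omega=\{(x,w):x\in X,\ Aw+Bx+b\in\mathcal K\}.$$

The optimal value reformulation and its penalized version are

$$\text{minimize }F(x,y_w)\quad\text{subject to}\quad(x,w)\in\Omega,\ c^\top w\le\varphi(x), \tag{16}$$

$$\text{minimize }F(x,y_w)+\mu\big(c^\top w-\varphi(x)\big)\quad\text{subject to}\quad(x,w)\in\Omega. \tag{17}$$

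At a local solution of (16), partial calmness is equivalent to local optimality in (17) for some $\mu>0$ [18]. The passage from a sharp minimum to partial calmness in part 2 below also goes back to [18].

**Theorem 4.1.** *Assume (A1)–(A3) on $X$, and let $F$ be locally Lipschitz.*

1. *The map $(x,\psi(x))\mapsto(x,w(x))$ is a bijection between the local solutions of (15) and (16), and between their global solutions.*
2. *Problem (16) is partially calm at each of its local solutions.*
3. *Suppose that $F(x,\cdot)$ is globally Lipschitz with constant $\mu_0$ for all $x\in X$. Then, for every $\mu>\mu_0$, problems (16) and (17) have exactly the same local solutions and the same global solutions.*

*Proof.* The map in part 1 is a homeomorphism between the feasible sets, and it preserves the objective.

Let $(x,w)\in\Omega$, and let $\mu$ be a Lipschitz constant of $F(x,\cdot)$ on a set containing $y_w$ and $\psi(x)$. By (4),

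$$F(x,y_w)+\mu\big(c^\top w-\varphi(x)\big)\ge F(x,\psi(x)).$$

If $(x,w)$ is near $(\bar x,w(\bar x))$, then both $y_w$ and $\psi(x)$ are near $\psi(\bar x)$. This proves part 2. Under the hypothesis of part 3, it also shows that local and global solutions of (16) are local and global solutions of (17), respectively.

Conversely, suppose that $(x,w)\in\Omega$ has a positive gap $g=c^\top w-\varphi(x)$. For $0<\theta\le1$, the point $(x,(1-\theta)w+\theta w(x))$ lies in $\Omega$. By (4), it lowers the objective of (17) by at least $\theta(\mu-\mu_0)g$. So every local solution of (17) is feasible for (16), where the two objectives agree. □

If $X$ and $F$ are convex, then (17) minimizes a difference of convex functions over a convex set.

We next obtain the conic form of the optimality conditions (49)–(54) of [2], and show that they lose no first-order information. Call $\bar x\in X$ *B-stationary* if

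$$F(x,\psi(x))\ge F(\bar x,\psi(\bar x))-o(\|x-\bar x\|)\qquad(x\in X).$$

Every local solution has this property. Write $\bar w=w(\bar x)$, $\bar y=\psi(\bar x)$ and $\bar z=A\bar w+B\bar x+b$. The multiplier set of the conic follower is

$$\mathcal D(\bar x)=\{\beta\in\mathcal K:A^\top\beta=c,\ \beta^\top\bar z=0\}.$$

By strict feasibility and conic duality, it is nonempty and compact, and $\partial\varphi(\bar x)=-B^\top\mathcal D(\bar x)$.

**Theorem 4.2.** *Assume (A1)–(A3) on a closed convex set $X$. Let $F$ be continuously differentiable, and let $\mu\ge\|\nabla_yF(\bar x,\bar y)\|$. Then $\bar x$ is B-stationary if and only if, for every $\beta\in\mathcal D(\bar x)$, there is $\alpha\in\mathcal K$ with $\alpha^\top\bar z=0$ and*

$$0\in\nabla_xF-B^\top(\alpha-\mu\beta)+N_X(\bar x),\qquad\nabla_wF-A^\top(\alpha-\mu\beta)=0. \tag{18}$$

*Here the derivatives are those of $(x,w)\mapsto F(x,y_w)$ at $(\bar x,\bar w)$.*

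*Proof.* Let $F_1(x,y)=\nabla F(\bar x,\bar y)^\top(x-\bar x,y-\bar y)$, and put

$$\chi_\beta(x,w)=F_1(x,y_w)+\mu\,\beta^\top(Aw+Bx+b).$$

This affine function vanishes at $(\bar x,\bar w)$. The cone constraint is strictly feasible for every $x$. So a multiplier $\alpha$ as in (18) exists exactly when $\chi_\beta\ge0$ on $\Omega$. We also have

$$\beta^\top(Aw+Bx+b)=\big[c^\top w-\varphi(x)\big]+\big[\varphi(x)-\varphi(\bar x)+\beta^\top B(x-\bar x)\big], \tag{19}$$

and the second bracket is nonnegative.

Suppose that $\bar x$ is B-stationary. By (4), (19) and the Lipschitz continuity of $\psi$,

$$\chi_\beta(x,w)\ge F_1(x,\psi(x))\ge-o(\|x-\bar x\|)\quad\text{on }\Omega.$$

Since $\chi_\beta$ is affine and $\Omega$ is convex, it follows that $\chi_\beta\ge0$ on $\Omega$.

Conversely, suppose that $\chi_\beta\ge0$ on $\Omega$ for all $\beta\in\mathcal D(\bar x)$. Given $x\in X$, choose $\beta$ with $-\beta^\top B(x-\bar x)=\varphi'(\bar x;x-\bar x)$. At $w=w(x)$, the first bracket in (19) vanishes. The second is $o(\|x-\bar x\|)$, because $\varphi$ is finite and convex. Hence $F_1(x,\psi(x))\ge-o(\|x-\bar x\|)$, which gives B-stationarity. □

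## 5 Application to the DAP

We use the traffic model of [2]. Let $\Delta$ be the link-route incidence matrix, $\Lambda$ the incidence matrix of origin-destination pairs and routes, and $\bar q$ a rational vector of route capacities. For a demand $d$, the feasible link flows are

$$V(d)=\{\Delta q:\ 0\le q\le\bar q,\ \Lambda q=d\}.$$

Given the link cost map $t$, the equilibrium flow $v(d)$ solves $0\in t(v)+N_{V(d)}(v)$. For separable increasing costs, it minimizes the Beckmann function $\sum_a\int_0^{v_a}t_a(s)\,ds$ over $V(d)$. The DAP is to minimize an estimation error $F(d,v(d))$ over a set $D$ of demands.

With the Beckmann function as the follower's objective, even affine congestion can destroy partial calmness.

**Example 2.** Take two parallel links with costs $t_a(v_a)=1+v_a$ and capacities $4$. Let $D=[0,4]$ and

$$F(d,v)=\tfrac12(d-2)^2+\tfrac12(v_1-2)^2+\tfrac12v_2^2 .$$

Then $v(d)=(d/2,d/2)$, and the solution of the DAP is $d=2$. At the feasible flows $(1+\theta,1-\theta)$, the objective is $(1-\theta)^2$ and the optimality gap is $\theta^2$. No finite penalty parameter is exact.

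The conic follower removes this obstacle. It needs no uniqueness of route flows or multipliers, and the costs need not be separable or have a potential.

**Theorem 5.1.** *Let $t$ be a rational polynomial map of fixed degree that is strongly monotone on the nonnegative orthant, with rational modulus $\sigma\in(0,1]$. Suppose that $V(d)\ne\emptyset$ and $\|d\|\le1/\sigma$ for all $d\in D$.*

1. *In time polynomial in the length of $(\Delta,\Lambda,\bar q,t,\sigma)$, one can construct a sharp conic follower whose solution contains $v(d)$ for every $d\in D$.*
2. *For locally Lipschitz $F$, the resulting optimal value reformulation has the same local and global solutions as the DAP, and it is partially calm at each of them. If $F$ is continuously differentiable and $D$ is closed and convex, Theorem 4.2 characterizes the B-stationary demands.*
3. *Suppose that all paths are admitted as routes, there are no route capacities, and $t\ge0$ on the nonnegative orthant. Then the construction takes time polynomial in the size of the graph and the length of $(t,\sigma)$, even if there are exponentially many routes.*

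*Proof.* The set $V(d)$ has the form required in (6). Each link flow is at most $\|d\|_1$, so (A2) holds with a moderate $\kappa\ge1/\sigma$. Strong monotonicity gives (A1) and (A3). Parts 1 and 2 now follow from Theorems 3.1, 4.1 and 4.2.

For part 3, describe the flows by one nonnegative link flow per origin-destination pair, with conservation at the nodes. This description has polynomial size. By flow decomposition, it defines $V(d)$ plus the cone of nonnegative circulations. Since $t(v(d))\ge0$, the flow $v(d)$ also solves the variational inequality over this larger polyhedron. Assumptions (A1)–(A3) hold there as before, and Theorem 3.1 applies. □

**Remark 5.2.** The usual costs $t_a(v_a)=t_a^0+\theta_av_a^4$, with $\theta_a>0$, are not strongly monotone at zero flow. Theorem 5.1 covers them when every link carries a fixed positive background flow.

Theorem 3.1 also covers them when the equilibrium flows satisfy $v_a(d)\ge\sigma$ for all links and all $d\in D$. In that case, for $v_a\ge0$,

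$$\big(t_a(v_a)-t_a(v_a(d))\big)\big(v_a-v_a(d)\big)\ge\theta_a\sigma^3\big(v_a-v_a(d)\big)^2 .$$

Perturbations with $\|\delta\|\le\sigma^4\min_a\theta_a/2$ therefore keep all flows at least $\sigma/2$. The map $t$ is strongly monotone on that region, which gives (A3). We make no claim for these costs when some link flows approach zero.
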